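\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bib}{\par\noindent\hangindent=0.5 true cm\hangafter=1}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof#1}\hspace{6pt}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ov}{\overline}
\def\i{{\rm i}}

\begin{document}

\title{\bf Testing homoscedasticity by comparing residual distributions: limit laws, asymptotic bias and a rate-optimal test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for the variance function that compare the distributions of two sets of residuals have a degenerate first-order limit when the null hypothesis is homoscedasticity. Their second-order theory is developed for a scalar covariate, bandwidths $h\asymp n^{-\eta}$ and errors with moments of all orders. Results on distribution functions also assume a smooth error density. With local linear weights, the existing characteristic function statistic ($1/5<\eta<1/2$) and Cram\'er--von Mises statistic ($1/5<\eta<1/3$) are governed by a deterministic drift and a normal term generated at the two ends of the design. If $1/5<\eta<1/3$ and the regression function is not constant, the size-corrected Cram\'er--von Mises test has power tending to zero against smooth local alternatives of size strictly between $(h/n)^{1/4}$ and $h$. Under normal errors so does the characteristic function test, also with bootstrap critical values. A modified statistic is then shown to be equivalent to an $L_1$ norm of the estimated log-scale function. It has a standard normal null limit and, for regression and log-scale functions with $\beta\ge2$ bounded derivatives, attains the minimax $L_1$ separation rate $n^{-2\beta/(4\beta+1)}$.
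\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
Y=m(X)+\sigma(X)\ve ,
\end{equation}
where the covariate $X$ has probability density function (pdf) $g$ on $[0,1]$ and the error $\ve$ is independent of $X$, with mean 0 and variance 1. Write $F$ for the cumulative distribution function (cdf) of $\ve$ and $\varphi$ for its characteristic function (cf). None of $m$, $\sigma$, $g$ and $F$ is known. Given $n$ independent observations, the aim is to test
\[
H_0:\ \sigma^2(x)=\theta\quad\mbox{for some }\theta>0\mbox{ and all }x\in[0,1].
\]

Many tests for $H_0$ are available. Dette and Munk (1998) estimate the $L_2$ distance from $\sigma^2$ to the constants. Dette (2002) and Liero (2003) use kernel smoothing with a bandwidth $h$, which leads to the detection rate $n^{-1/2}h^{-1/4}$. Chown and M\"uller (2018) use a weighted empirical process of residuals, and Feng and Song (2026) let the higher moments of the error depend on $X$. Kotekal and Kundu (2025) find the minimax separation rate for equispaced designs and variance functions with H\"older exponent below $1/2$.

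A different principle was introduced by Dette, Neumeyer and Van Keilegom (2007) (henceforth DNV). The residuals are standardized once with a nonparametric estimator of $\sigma$ and once with the estimator under the null hypothesis, and the two empirical distributions are compared. DNV compare cdfs, building on Akritas and Van Keilegom (2001). Pardo-Fern\'andez and Jim\'enez-Gamero (2018) (henceforth PJ) compare cfs. Both papers treat general parametric variance functions, but neither theory covers homoscedasticity. As PJ point out in their Remark 6, the leading term of both statistics then vanishes and the limit law is a point mass at zero. To the best of our knowledge, the null distribution and the local power in this case have remained unknown, as has the question of whether a test built on this principle can be rate-optimal.

This paper answers these questions. Throughout, the errors have moments of all orders and $h\asymp n^{-\eta}$. Statistics based on cdfs also require a smooth error pdf.

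First, we expand the existing statistics, computed with local linear weights, up to their first random term. This is done for $1/5<\eta<1/2$ for the statistic of PJ and for $1/5<\eta<1/3$ for the Cram\'er--von Mises statistic of DNV. The random term has order $\sqrt{h/n}$, and it comes from the observations within $2h$ of the ends of the design.

Second, we show that these tests can be asymptotically biased. Let $1/5<\eta<1/3$ and let $m$ be nonconstant. For every admissible error law, the size-corrected Cram\'er--von Mises test has power tending to {\em zero} against alternatives of size $\delta_n$ in any fixed smooth direction, whenever $(h/n)^{1/4}\ll\delta_n\ll h$. The cf test does the same under normal errors, although its residual bootstrap is consistent.

Third, we show that the principle itself is not at fault. We change the standardization and use the weight $t^{-2}$ in the cf distance. For suitable bandwidths, the new statistic equals the $L_1$ norm of the centred estimated log-scale function up to $o_P(n^{-1/2})$. The resulting test has normal critical values and attains the minimax $L_1$ separation rate for every integer smoothness $\beta\ge2$. The rate is the classical one (Ingster and Suslina, 2003). What is new is that a comparison of residual distributions attains it, and the way it does so. At the detection boundary the smooth part of the difference between the two empirical cdfs is negligible, and the power comes from the size of its random oscillations.

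These oscillations are of the type studied by Kiefer (1967), and first-order theory places them in the remainder. Our main tool, Proposition~\ref{key}, determines their squared $L_2$ norm when the residuals and the smoothers use the same data. Its proof adapts to indicator functions the idea of fluctuation averaging from random matrix theory (Erd\H{o}s et al., 2013).

Section~\ref{stat} defines the statistics and Section~\ref{main} states their asymptotic properties. Section~\ref{boot} treats the bootstrap. Section~\ref{disc} extends the modified test to parametric variance functions and lists the limitations of the results. Proofs are in the Appendix.

We use the following notation. Limits are taken as $n\to\infty$. The variable $Z$ is standard normal, with cdf $\Phi$ and upper $\alpha$ quantile $z_\alpha$. A bar denotes an average over the sample, as in $\ov{e^2}=n^{-1}\sum_je_j^2$. For a weight $w\ge0$, $\langle u,v\rangle_w$ is the real part of the inner product of $L_2(w)$ and $\|\cdot\|_w$ is its norm. For $u\in C^\beta[0,1]$, $\|u\|_{(\beta)}=\max_{k\le\beta}\sup|u^{(k)}|$.

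\section{The test statistics}\label{stat}

Let $(X_j,Y_j)$, $1\le j\le n$, be independent observations from \eqref{model}. Let $W_k(x)$ be local polynomial weights with kernel $K$ and bandwidth $h$ (Fan and Gijbels, 1996), and let $W$ be the matrix with entries $W_{jk}=W_k(X_j)$. The estimators in PJ are
\begin{equation}\label{est}
\hat m(x)=\sum_kW_k(x)Y_k,\qquad \hat\sigma^2(x)=\sum_kW_k(x)\{Y_k-\hat m(x)\}^2 .
\end{equation}
Put $e_j=Y_j-\hat m(X_j)$. The least squares estimator of $\theta$ is $\hat\theta=\ov{e^2}$, and the ordinary and null residuals are
\[
\hat\ve_j=e_j/\hat\sigma(X_j),\qquad \hat\ve_{0j}=e_j/\hat\theta^{1/2}.
\]
Denote their empirical cfs by $\hat\varphi,\hat\varphi_0$ and their empirical cdfs by $\hat F,\hat F_0$. The statistic of PJ, and the Cram\'er--von Mises statistic of DNV computed from the same residuals, are
\[
T_n=\|\hat\varphi-\hat\varphi_0\|_w^2,\qquad T_n^{CM}=\int(\hat F-\hat F_0)^2\,d\hat F .
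\]

For the modified statistic we smooth the squared residuals, as in Fan and Yao (1998), and divide the local scales by their geometric mean:
\begin{equation}\label{mod}
\hat s_j^2=\sum_kW_{jk}e_k^2,\qquad \tilde d_j=\log\hat s_j-\ov{\log\hat s},\qquad \tilde e_j=e_j\exp(-\tilde d_j).
\end{equation}
Let $\tilde F$ and $\tilde F_0$ be the empirical cdfs of the $\tilde e_j$ and of the $e_j$, and define
\[
S_n=\frac{n}{\ov{|\tilde e|}}\int\{\tilde F(y)-\tilde F_0(y)\}^2\,dy .
\]
All three statistics are unchanged when the responses are multiplied by a positive constant. They may be defined arbitrarily if a variance estimate is not positive, an event whose probability tends to zero.

\begin{remark}
By Parseval's identity, the integral in $S_n$ is a distance of the same form as $T_n$, with $w(t)=1/(2\pi t^2)$. It is half the energy distance (Sz\'ekely and Rizzo, 2013), so it can be computed as
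\[
\frac1{2n^2}\sum_{j,l}\big(2|e_j-\tilde e_l|-|e_j-e_l|-|\tilde e_j-\tilde e_l|\big).
\]
\end{remark}

\section{Main results}\label{main}

Put $\xi=(\ve^2-1)/2$ and $\varsigma^2=E(\xi^2)$. The conditions are as follows.

\begin{description}
\item[Assumption A:]
\item[\qquad A.1] $g$ is positive and Lipschitz on $[0,1]$.
\item[\qquad A.2] $\ve$ has finite moments of all orders and $\varsigma>0$.
\item[\qquad A.3] $K$ is a symmetric Lipschitz pdf, positive on $(-1,1)$ and zero elsewhere, and $h\asymp n^{-\eta}$.
\item[\qquad A.4] For an integer $\beta\ge2$, the weights are local polynomial of degree $\beta-1$ and $\|m\|_{(\beta)}\le L$.
\item[\qquad A.5] The weight in $T_n$ is positive and $\int(1+t^6)w(t)dt<\infty$.
\item[Assumption B:] $\ve$ has a pdf $f$ with four bounded continuous derivatives.
\end{description}

Assumption B is not needed for $T_n$. The null hypothesis and local alternatives are treated together by writing
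\[
H_{1,n}:\ \sigma^2(x)=\theta\exp\{2\delta_nr(x)\},
\]
where $r\in C^\beta[0,1]$ is fixed, $E\{r(X)\}=0$, $E\{r^2(X)\}=1$ and $\delta_n\ge0$. Thus $H_0$ is the case $\delta_n=0$.

Let $K_*$ be the interior equivalent kernel of the weights, which is $K$ when $\beta=2$. Put $k_0=K(0)$, $k_1=\int K_*^2$ and $k_2=\int u^2K(u)du$.

\subsection{Asymptotic null distribution}

Here the weights are local linear. Their equivalent kernel at the point $zh$, $z\ge0$, near the left end of the design is
\[
K_z(u)=K(u)\frac{\nu_2(z)-u\nu_1(z)}{\nu_0(z)\nu_2(z)-\nu_1^2(z)},\qquad \nu_i(z)=\int_{-z}^\infty u^iK(u)du .
\]
Define $\omega(u)=\int_0^\infty K_z(u-z)dz$, which equals 1 for $u\ge2$, and
\[
\upsilon^2=\varsigma^2\{g(0)+g(1)\}\int_0^2\{\omega(u)-1\}^2du,\qquad c_m=\frac{k_2E\{m'(X)^2\}}{2\theta}.
\]
We will see that $\upsilon>0$. With $c_k=\sum_jW_{jk}$, set
\[
Z_n=\frac{1}{\upsilon\sqrt{nh}}\sum_k(c_k-1)\xi_k,\qquad \Delta_n=c_mh^2+\upsilon\sqrt{h/n}\,Z_n .
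\]
Finally, let $\varphi_1(t)=t\varphi'(t)$, $\varphi_2(t)=t\varphi_1'(t)$ and
\[
B(t)=(k_1-k_0+k_1\varsigma^2)\varphi_1(t)+\frac{k_1\varsigma^2}2\varphi_2(t)-\i k_0tE(\xi\ve e^{\i t\ve})+\frac{\i k_1E(\ve^3)}2\,t\{\varphi(t)+\varphi_1(t)\}.
\]

\begin{theorem}\label{cf}
Let Assumption A hold with $\beta=2$ and $1/5<\eta<1/2$. Under $H_{1,n}$ with $\delta_n=O\{h+(nh)^{-1/2}\}$,
\[
\hat\varphi-\hat\varphi_0=-(\Delta_n-\delta_n^2)\varphi_1-\frac{\delta_n^2}2\varphi_2+\frac B{nh}+o_P(\sqrt{h/n})\qquad\mbox{in }L_2(w).
\]
Moreover $Z_n\law Z$, and the terms of $Z_n$ with $X_k\in[2h,1-2h]$ add up to $o_P(1)$.
\end{theorem}

The range of $\eta$ contains every bandwidth of polynomial order allowed in PJ. The term $B/(nh)$ is an effect of fitting about $1/h$ parameters, similar to the one found by Mammen (1996) in linear models. The three orders $h^2$, $\sqrt{h/n}$ and $1/(nh)$ coincide at $\eta=1/3$, which gives three regimes.

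\begin{corollary}\label{null}
Let the assumptions of Theorem~\ref{cf} and $H_0$ hold.
\begin{itemize}
\item[(i)] Let $\eta<1/3$. If $m$ is not constant, then
\[
\sqrt{n/h}\,\big(T_n^{1/2}-c_mh^2\|\varphi_1\|_w\big)\law\upsilon\|\varphi_1\|_wZ .
\]
If $m$ is constant, then $(n/h)T_n\law\upsilon^2\|\varphi_1\|_w^2Z^2$.
\item[(ii)] If $(nh^3)^{1/2}\to\lambda\in(0,\infty)$, then $(n/h)T_n\law\|(\lambda c_m+\upsilon Z)\varphi_1-B/\lambda\|_w^2$.
\item[(iii)] If $\eta>1/3$ and $\langle\varphi_1,B\rangle_w\ne0$, then
\[
\sqrt{n/h}\,\Big(T_n^{1/2}-\frac{\|B\|_w}{nh}\Big)\law\frac{\upsilon\langle\varphi_1,B\rangle_w}{\|B\|_w}Z .
\]
\end{itemize}
\end{corollary}

For the Cram\'er--von Mises statistic, put $F_1(y)=yf(y)$ and $F_2(y)=yF_1'(y)$.

\begin{theorem}\label{cm}
Let Assumptions A and B hold with $\beta=2$ and $1/5<\eta<1/3$. Under $H_{1,n}$ with $\delta_n=O(h)$,
\[
(T_n^{CM})^{1/2}=\Big\{(\Delta_n-\delta_n^2)^2\|F_1\|_f^2+\tfrac14\delta_n^4\|F_2\|_f^2\Big\}^{1/2}+o_P(\sqrt{h/n}+\delta_n^2).
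\]
In particular, Corollary~\ref{null}(i) holds for $T_n^{CM}$ with $\|F_1\|_f$ in place of $\|\varphi_1\|_w$.
\end{theorem}

\subsection{Local power}

Call a test {\em size-corrected} if it rejects above a nonrandom critical value whose rejection probability tends to $\alpha\in(0,1)$ when $\delta_n=0$, for the given $m$, $\theta$, $g$ and $F$. Define
\[
\varrho=1\quad\mbox{for }T_n^{CM},\qquad \varrho=1-\frac{\langle\varphi_1,\varphi_2\rangle_w}{2\|\varphi_1\|_w^2}\quad\mbox{for }T_n .
\]
For normal errors the second expression is $\int t^6e^{-t^2}w(t)dt/\{2\int t^4e^{-t^2}w(t)dt\}$, which is positive for every $w$.

\begin{corollary}\label{bias}
Let Assumption A hold with $\beta=2$ and $1/5<\eta<1/3$, together with Assumption B in the case of $T_n^{CM}$. Suppose that $m$ is not constant and $\varrho>0$. Under $H_{1,n}$ with $\delta_n=o(h)$ and $\delta_n^2\sqrt{n/h}\to c\in[0,\infty]$, the power of the size-corrected test tends to
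\[
1-\Phi(z_\alpha+\varrho c/\upsilon).
\]
This limit is below $\alpha$ if $c>0$, and it is zero if $c=\infty$.
\end{corollary}

\begin{remark}
In this range both statistics are driven by the logarithm of the ratio between the geometric mean of the $\hat\sigma(X_j)$ and $\hat\theta^{1/2}$. The estimator $\hat\sigma^2$ in \eqref{est} has a bias proportional to $h^2m'^2$ (see Fan and Yao, 1998), which makes this logarithm positive under $H_0$. Heteroscedasticity lowers a geometric mean relative to a quadratic mean, and so moves the logarithm towards zero.
\end{remark}

\subsection{The modified test and its optimality}\label{opt}

Let $v_j^2=\sum_kW_{jk}^2$ and $\hat\varsigma^2=\{\ov{\tilde e^4}/(\ov{\tilde e^2})^2-1\}/4$. Let
\[
\Upsilon(\rho)=\frac2\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho-1\Big),\qquad \tau^2=k_1\int\Upsilon\{(K_**K_*)(u)/k_1\}\,du .
\]
Here $\Upsilon(\rho)$ is the covariance of the absolute values of two standard normal variables with correlation $\rho$, and $\tau>0$ depends only on $K_*$. The modified test rejects $H_0$ when
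\[
\tilde S_n=\frac{\sqrt n}{\tau}\Big(\frac{S_n}{\hat\varsigma}-\sqrt{2/\pi}\;\bar v\Big)>z_\alpha .
\]

\begin{theorem}\label{lone}
Let Assumptions A and B hold with $1/(4\beta-2)<\eta<1/4$. Under $H_{1,n}$ with $\delta_n=cn^{-1/2}h^{-1/4}$, $c\ge0$,
\begin{equation}\label{equiv}
S_n=\frac1n\sum_{j=1}^n|\tilde d_j|+o_P(n^{-1/2})
\end{equation}
and
\[
\tilde S_n\law Z+\frac{c^2}{\varsigma^2\tau\sqrt{2\pi k_1}}\int_0^1r^2(x)g^{3/2}(x)dx .
\]
In particular, $\tilde S_n\law Z$ under $H_0$.
\end{theorem}

The shift is positive in every direction $r$, and no resampling is needed. Undersmoothing is not needed either, since $\eta=1/(2\beta+1)$ is allowed. The main assertion is \eqref{equiv}. Once it is known, the normal limit is of the kind familiar for $L_1$ norms of kernel estimators (Gin\'e et al., 2003).

The next result covers all smooth alternatives, local or not. Let $\mathcal A_n(A)$ be the set of pairs $(m,\sigma)$ such that $\|m\|_{(\beta)}\le L$, $\|\log\sigma\|_{(\beta)}\le L$ and
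\begin{equation}\label{sep}
\inf_{c\in\mathbb R}\int_0^1|\log\sigma(x)-c|\,dx\ge An^{-2\beta/(4\beta+1)} .
\end{equation}

\begin{theorem}\label{minimax}
Let Assumptions A and B hold with $\eta=2/(4\beta+1)$, and keep $g$ and $F$ fixed.
\begin{itemize}
\item[(i)] $P(\tilde S_n>z_\alpha)\to\alpha$ uniformly over $\|m\|_{(\beta)}\le L$ and constant $\sigma$ with $|\log\sigma|\le L$, and
\[
\lim_{A\to\infty}\liminf_{n}\inf_{\mathcal A_n(A)}P(\tilde S_n>z_\alpha)=1 .
\]
\item[(ii)] If $\ve$ is normal, every sequence of tests of asymptotic level $\alpha$ satisfies
\[
\lim_{A\to0}\limsup_{n}\inf_{\mathcal A_n(A)}P(\mbox{reject})\le\alpha .
\]
\end{item ize}
\end{theorem}

Part (ii) is the standard argument of Ingster and is included for completeness. For $\beta=2$ and $h\asymp n^{-2/9}$, the modified test detects departures of order $n^{-4/9}$. With the same bandwidth, under the conditions of Corollary~\ref{bias}, the existing tests have limiting power at most $\alpha$ for all $\delta_n=o(n^{-2/9})$.

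\section{Estimation of the null distribution}\label{boot}

The limits in Corollary~\ref{null} involve unknown quantities, so in practice $T_n$ would be calibrated by the residual bootstrap. Draw $\ve_1^*,\ldots,\ve_n^*$ independently from the empirical distribution of the $\hat\ve_j$, standardized to mean 0 and variance 1. Let $T_n^*$ be the statistic computed from the $X_j$ and $Y_j^*=\hat m(X_j)+\hat\theta^{1/2}\ve_j^*$.

\begin{theorem}\label{bootstrap}
Let Assumption A hold with $\beta=2$ and $1/5<\eta<1/3$. Under $H_{1,n}$ with $\delta_n=O(h)$, conditionally on the data and in probability,
\[
(T_n^*)^{1/2}=\|\varphi_1\|_w\big|c_mh^2+\upsilon\sqrt{h/n}\,Z_n^*\big|+o_{P^*}(\sqrt{h/n}),\qquad Z_n^*\law Z .
\]
Hence the bootstrap test has asymptotic level $\alpha$, and Corollary~\ref{bias} holds for $T_n$ with bootstrap critical values.
\end{theorem}

\section{Discussion and extensions}\label{disc}

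The modified test also applies to hypotheses with a free scale factor,
\[
H_0':\ \sigma(x)=c\,\sigma(x;\vartheta)\quad\mbox{for some }c>0,\ \vartheta\in\Theta\subset\mathbb R^p .
\]
Assume that $\vartheta\mapsto\log\sigma(\cdot;\vartheta)$ is bounded and Lipschitz for $\|\cdot\|_{(\beta)}$. Let $\hat\vartheta\in\Theta$ be computed from observations independent of those used in the test, and replace $e_j$ by $e_j/\sigma(X_j;\hat\vartheta)$ throughout the definition of $\tilde S_n$.

\begin{corollary}\label{param}
Let Assumptions A and B hold with $1/(4\beta-2)<\eta<1/4$. If $H_0'$ holds and $\hat\vartheta-\vartheta=o_P(n^{-1/2}h^{-1/4})$, then $\tilde S_n\law Z$. If $\eta=2/(4\beta+1)$, the power statement in Theorem~\ref{minimax}(i) holds when the left side of \eqref{sep} is replaced by $\inf_{c,\vartheta}\int_0^1|\log\{\sigma(x)/\sigma(x;\vartheta)\}-c|dx$.
\end{corollary}

The rate condition is met by a root-$n$ consistent estimator computed from $n/\log n$ held-out observations. Nothing is required of $\hat\vartheta$ under the alternative.

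The results have limitations. They concern independent data, one covariate and nonrandom bandwidths, and Theorem~\ref{minimax} uses the value of $\beta$. The expansions of $T_n$ and $T_n^{CM}$ are specific to the estimators \eqref{est} with local linear weights. We have not treated the Kolmogorov--Smirnov statistic or the bootstrap for $T_n^{CM}$, and we have not studied the finite sample accuracy of the approximations.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Put $a=(nh)^{-1/2}$, so that $\sqrt{h/n}=ah$ and $n^{-1/2}=a\sqrt h$. Constants $C,c>0$ may change from line to line. Let $M=n^\epsilon$. An event holds with overwhelming probability (w.o.p.) if its probability is $1-O(n^{-p})$ for every $p$.

Adapting the notation of Erd\H{o}s et al. (2013), we write $G\prec\gamma$ or $G=O_\prec(\gamma)$ if there is a $C$ such that $|G|\le M^C\gamma$ w.o.p.\ for all small $\epsilon>0$. We write $G\prec_P\gamma$ if this is only required with probability tending to one. In either case $G=o_P(n^c\gamma)$ for every $c>0$. Bounds with $\prec$ are uniform in the indices. All bounds are uniform over $m$ and $\log\sigma$ in bounded subsets of $C^\beta[0,1]$. By A.2, $\max_j|\ve_j|\le M/2$ w.o.p.

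By Bernstein's inequality, the empirical measure of the $X_j$ differs from their law by $O_\prec(n^{-1/2})$ on all intervals, and by $O_\prec(ah)$ on intervals of length $O(h)$. Inserting this in the formula for the weights (Fan and Gijbels, 1996, Section 3.2) gives
\begin{equation}\label{W}
W_{jk}=\frac{a^2}{g(X_j)}\Big\{K_{[X_j]}\Big(\frac{X_k-X_j}h\Big)+O_\prec(a+h)\Big\}1(|X_k-X_j|\le h),
\end{equation}
where $K_{[x]}$ is the equivalent kernel at $x$. From now on we condition on a design with these properties. Then $|W_{jk}|\le Ca^2$ and $v_j\asymp a$. The absolute row and column sums of $W$, and hence its operator norm, are bounded. For a function $u$ we write $u_j=u(X_j)$. Since the weights reproduce polynomials, $|(Wu)_j-u_j|\le Ch^\beta\sup|u^{(\beta)}|$.

Let $u,v$ be functions of polynomial growth with $Eu(\ve)=Ev(\ve)=0$. For nonrandom coefficients, Burkholder's and Markov's inequalities give
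\begin{equation}\label{burk}
\sum_kA_ku(\ve_k)\prec\|A\|,\qquad \sum_{k,l}A_{kl}u(\ve_k)v(\ve_l)-E\{u(\ve)v(\ve)\}\,{\rm tr}A\prec\|A\|,
\end{equation}
where $\|A\|$ is the Euclidean norm of the array. In particular $V_j:=(W\xi)_j\prec a$.

Define $q_{jk}=n^{-1}+a^21(|X_j-X_k|\le4h)$, so that $q_{jk}\le2a^2$ and $\sum_kq_{jk}\le C$. A family $(G_j)$ of functions of $(\ve_1,\ldots,\ve_n)$ is called {\em stable} if the following holds w.o.p.\ at all points obtained from the error vector by moving any fixed number of coordinates within $[-M,M]$. Every partial derivative $\partial G_j$ of order 1 to 5 is continuous and satisfies
\begin{equation}\label{stable}
|\partial G_j|\le M^C\prod_{k\in S}\max\big\{q_{ik}:\ i\in(S\setminus\{k\})\cup\{j\}\big\},
\end{equation}
where $S$ is the set of distinct indices of the variables in the derivative. In particular $\partial G_j/\partial\ve_k\prec q_{jk}$.

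All our estimators are stable. Each of $\hat m(X_j)$, $\hat\sigma^2(X_j)$, $\hat s_j^2$ and $V_j$ is a polynomial of degree at most two in the errors with $|X_k-X_j|\le2h$. Its linear and square coefficients are $O(a^2)$, and its cross coefficients are $O(a^4)$. The variance estimates stay away from zero w.o.p., by \eqref{first} and \eqref{dexp} below. So these functions and the logarithms of the variance estimates have derivatives $\prec a^{2|S|}$, which vanish unless every $k\in S$ has $|X_k-X_j|\le2h$. The derivatives of $\ov{\log\hat s}$ and of $\hat\theta$ are $\prec ha^{2|S|}$, and vanish unless the $X_k$, $k\in S$, are within $4h$ of each other. Since $ha^2=1/n$, \eqref{stable} holds in every case. By the chain rule, smooth functions of stable families are stable.

Let $E_j$ denote integration over $\ve_j$ alone.

\begin{lemma}\label{avg}
(a) Suppose that $E_jg_j=0$ and that $g_j^{(l)}$ does not depend on $\ve_l$. Then
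\[
E\Big|\sum_jg_j\Big|^2\le\sum_jE|g_j|^2+\sum_{j\ne l}E|g_j-g_j^{(l)}|^2 .
\]
(b) Let $(G_j)$ be stable, or the absolute value of a stable family, with $G_j\prec\Lambda_j$ for nonrandom $\Lambda_j\in[a,C]$. Let $G_j^\circ$ be $G_j$ computed with $\ve_j=1$. Let $E\zeta(\ve)=0$ and $|\zeta(y)|\le C(1+y^2)$. On an event that holds w.o.p.\ and does not depend on $\zeta$, the average $n^{-1}\sum_j\zeta(\ve_j)G_j^\circ$ equals a variable whose $L_2$ norm is $\prec(\ov{\Lambda^2}/n)^{1/2}$.
\end{lemma}

\pf{} We may take all variables real. For $j\ne l$, $E(g_jg_l)=E\{(g_j-E_lg_j)(g_l-E_jg_l)\}$, and $E|g_j-E_lg_j|^2\le E|g_j-g_j^{(l)}|^2$. This gives (a). For (b), truncate $G_j^\circ$ at $\pm n$ and apply (a), with $g_j^{(l)}$ obtained by setting $\ve_l=0$. The double sum is $\prec\sum_{j,l}q_{jl}^2\le Cna^2$. $\Box$

\subsection{The difference of two residual empirical processes}

\begin{proposition}\label{key}
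Let A.1--A.3 and B hold, with $0<\eta<1/2$. Let $(\lambda_j)$, $(\mu_j)$ and $(d_j)$ be stable and bounded by a constant w.o.p., with $d_j\prec\Lambda_j$ for nonrandom $\Lambda_j\in[a,C]$. Put
\[
R_j^0=e^{\lambda_j}\ve_j-\mu_j,\qquad R_j^1=e^{-d_j}R_j^0,\qquad D(y)=\sum_j\{1(R_j^1\le y)-1(R_j^0\le y)\}.
\]
Then w.o.p.\ $D=D_1+D_2$, where $D_1$ and $D_2$ vanish for $|y|>M^2$, and:
\begin{itemize}
\item[(i)] $D_1/n=\bar dF_1+(\frac12\ov{d^2}-\ov{d\lambda})F_2+\mathcal E$, with $\sup(|\mathcal E|+|\mathcal E'|)\prec a^2+\ov{|d|(|\mu|+d^2+\lambda^2)}$;
\item[(ii)] $\int D_1D_2\prec_P(n\ov{\Lambda^2})^{1/2}\sup|D_1'|$;
\item[(iii)] $n^{-1}\int D_2^2-\ov{|R^1-R^0|}\prec_P(\bar\Lambda\;\ov{\Lambda^2})^{1/2}$;
\item[(iv)] for nonrandom $\kappa\ge a^2$, every interval of length $\kappa$ contains $\prec n\kappa$ of the $R_j^0$ and $R_j^1$.
\end{itemize}
\end{proposition}

\pf{} Interpolation between the tail bound for $F$ and the bound on $f^{(4)}$ shows that $f$, $f'$ and $f''$ decay faster than any power. Multiply $f$ by a smooth cutoff that is 1 on $[-M/2,M/2]$ and 0 outside $(-M,M)$, and renormalize. For every $p$, this changes the law of the sample by $O(n^{-p})$ in total variation, and changes $F_1$, $F_2$ and their first derivatives by $O(n^{-p})$. So we may assume that $f$ is supported in $[-M,M]$.

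Let $\chi_j(y)$ be the $j$th summand of $D(y)$, restricted to $|y|\le M^2$. Define
\[
N_j=\chi_j-E_j\chi_j,\qquad D_1=\sum_jE_j\chi_j,\qquad D_2=\sum_jN_j .
\]
To bound an expectation involving a set $J$ of indices of fixed size, we condition on the errors outside $J$. Except on an event of probability $O(n^{-p})$, the hypotheses then hold for all values of the errors in $J$. This event can be ignored, because all integrands are bounded by powers of $n$. By stability, for $\iota=0,1$,
\begin{equation}\label{own}
C^{-1}\le\partial R_j^\iota/\partial\ve_j\le C,\qquad \partial R_j^\iota/\partial\ve_k\prec q_{jk}\quad(k\ne j).
\end{equation}

\medskip\noindent{\em Step 1: proof of (i).} As a function of its $j$th argument $u$, $R_j^\iota$ differs by $O_\prec(a^2)$ in $C^1[-M,M]$ from $e^{-\iota d_j}(e^{\lambda_j}u-\mu_j)$, where $d_j,\lambda_j,\mu_j$ are held at their observed values. Inverting these increasing maps shows that, up to $O_\prec(a^2)$ in $C^1$ norm,
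\begin{align*}
E_j\chi_j(y)&=F\{e^{-\lambda_j}(ye^{d_j}+\mu_j)\}-F\{e^{-\lambda_j}(y+\mu_j)\}\\
&=\int_0^{d_j}ye^{s-\lambda_j}f(ye^{s-\lambda_j}+\mu_je^{-\lambda_j})\,ds .
\end{align*}
In the same norm, the integrand is $F_1(y)+(s-\lambda_j)F_2(y)+O_\prec\{|\mu_j|+(s-\lambda_j)^2\}$. Integrate and average over $j$.

\medskip\noindent{\em Step 2: envelopes, and proof of (ii) and (iv).} For $j\in J$, let $\rho_j(\ve_j)$ be $R_j^0$ with the other errors in $J$ set to zero. Both $R_j^0$ and $R_j^1$ are within $M^C\Lambda_j$ of it. Let $H_j(y)$ be the sum of $1\{|\rho_j(\ve_j)-y|\le M^C\Lambda_j\}$ and its $E_j$-expectation. Among the errors in $J$, $H_j$ depends only on $\ve_j$. By \eqref{own},
\begin{equation}\label{H1}
|N_j|\le H_j,\qquad E_jH_j(y)\prec\Lambda_j,\qquad \int H_j(y)dy\prec\Lambda_j .
\end{equation}
For $l\ne j$, let the superscript $(l)$ indicate that $\ve_l$ is set to zero. Let $H_{jl}(y)$ be the sum of $\sum_\iota1\{|R_j^{\iota,(l)}-y|\le M^Cq_{jl}\}$ and its $E_j$-expectation. It does not depend on $\ve_l$, and
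\begin{equation}\label{H2}
|N_j-N_j^{(l)}|\le H_{jl},\qquad E_jH_{jl}(y)\prec q_{jl},\qquad \int H_{jl}(y)dy\prec q_{jl}.
\end{equation}
Lemma~\ref{avg}(a) with $g_j=\int_{-\infty}^yN_j$ now gives $E(\int_{-\infty}^yD_2)^2\prec n\ov{\Lambda^2}$. Integration by parts proves (ii).

Let $I$ be an interval of length $\kappa\ge a^2$. By \eqref{own}, $R_j^\iota\in I$ forces $\ve_j$ into an interval of length $\prec\kappa$ determined by the errors outside $J$. The probability that this happens for all $j\in J$ is at most $(M^C\kappa)^{|J|}+O(n^{-p})$. Factorial moments of high order and a union bound over a grid prove (iv).

\medskip\noindent{\em Step 3: terms with at most three indices.} Let $I_{jl}=\int N_jN_l$. We have $\int\chi_j^2=\int|\chi_j|=|R_j^1-R_j^0|$ and $E_j\chi_j\prec\Lambda_j$, so $I_{jj}=|R_j^1-R_j^0|+O_\prec(\Lambda_j^2)$. Since $\ov{\Lambda^2}\le C\bar\Lambda$, statement (iii) will follow from
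\begin{equation}\label{goal}
E\Big(\sum_{j\ne l}I_{jl}\Big)^2\prec n^2\bar\Lambda\;\ov{\Lambda^2}.
\end{equation}
By \eqref{H1}, $I_{jl}\prec\Lambda_j$ and $E|I_{jl}|\prec\Lambda_j\Lambda_l$. Hence $\sum_{j\ne l}EI_{jl}^2$ satisfies this bound.

For distinct $j,k,l$,
\[
E(I_{jl}I_{jk})=E\iint N_l(y)N_j(y)N_j(y')N_k(y')\,dy\,dy' .
\]
If $\ve_l$ is set to zero in the last three factors, the expectation vanishes. The change in the integrand is at most
\[
H_l(y)\big\{H_{jl}(y)H_j(y')H_k(y')+H_j(y)H_{jl}(y')H_k(y')+H_j(y)H_j(y')H_{kl}(y')\big\}.
\]
Integrate first over $\ve_l$ and then over $y$. Next integrate the three terms over $\ve_k$, $\ve_j$ and $\ve_k$, respectively, and finally over $y'$. By \eqref{H1} and \eqref{H2},
\[
E(I_{jl}I_{jk})\prec q_{jl}\Lambda_j\Lambda_l\Lambda_k+q_{kl}\Lambda_l\Lambda_j^2 .
\]
The matrix $(q_{jl})$ is symmetric with bounded row sums, so the sum over $j,k,l$ also satisfies the bound in \eqref{goal}.

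\medskip\noindent{\em Step 4: terms with four indices.} Let $|J|=4$ and $\pi_k=\sum_{i\in J\setminus\{k\}}q_{ik}$. We claim that, uniformly in the $y_j$,
\begin{equation}\label{four}
E\prod_{j\in J}N_j(y_j)\prec\prod_{k\in J}\pi_k .
\end{equation}
For $s\in[0,1]^J$, let $G(s)$ be this expectation when, in the $j$th factor, $\ve_k$ is replaced by $s_k\ve_k$ for all $k\in J\setminus\{j\}$. If $s_k=0$, then $\ve_k$ appears only in the $k$th factor, and $G(s)=0$. So $G(1,1,1,1)$ equals the mixed difference of $G$ over the vertices of $[0,1]^J$.

Write each $E_j$ as an expectation over an independent copy $\ve_j'$. Expanding the product expresses $G$ as a signed sum of $4^4$ probabilities. In any one of them, let $u_j$ be the variable, $\ve_j$ or $\ve_j'$, that is the $j$th argument of the $j$th factor. Conditionally on the remaining variables, the probability is
\[
\int H\{{\bf R}(u,s)\}\,{\bf f}(u)\,du,\qquad {\bf f}(u)=\prod_{j\in J}f(u_j).
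\]
Here $H$ is the indicator of an orthant, and the $j$th coordinate of ${\bf R}$ is $R_j^0$ or $R_j^1$. By bounded convergence, it is enough to bound the mixed difference for smooth $H$ with $|H|\le1$, uniformly in $H$.

By \eqref{own}, $\nabla_u{\bf R}$ is diagonally dominant and has a bounded inverse. Put
\[
{\bf v}_k=(\nabla_u{\bf R})^{-1}\partial_{s_k}{\bf R},\qquad \mathcal L_k\psi=\partial_{s_k}\psi-{\rm div}_u(\psi{\bf v}_k).
\]
Since $\partial_{s_k}H({\bf R})={\bf v}_k\cdot\nabla_u\{H({\bf R})\}$, integration by parts gives
\[
\partial_{s_k}\int H({\bf R})\psi\,du=\int H({\bf R})\,\mathcal L_k\psi\,du
\]
for every $C^1$ function $\psi(u,s)$ supported in $u\in[-M,M]^J$.

Say that a function of $(u,s)$ has {\em type} $T\subseteq J$ if the following holds for the function and its derivatives of the orders needed: a derivative that involves the $s_k$ with $k\in S$ is $\prec\prod_{k\in S\cup T}\pi_k$. By \eqref{stable}, ${\bf R}$ has type $\emptyset$, and so do $(\nabla_u{\bf R})^{-1}$ and ${\bf f}$. By Leibniz's rule, a product of functions of types $T$ and $T'$ has type $T\cup T'$. Hence ${\bf v}_k$ has type $\{k\}$, and $\mathcal L_k$ takes type $T$ to type $T\cup\{k\}$.

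Applying the four operators to ${\bf f}$ uses four derivatives of $f$ and five of ${\bf R}$. It gives a function that is $\prec\prod_k\pi_k$ and is supported in a set of volume $(2M)^4$. This bounds the mixed fourth derivative in $s$, and integration over $s$ proves \eqref{four}.

Finally, expand $\prod_k\pi_k$. Each term corresponds to a graph on $J$ in which every vertex sends one edge to another vertex. Such a graph has at most two components, and each consists of a spanning tree and one further edge. Summing over the indices, the tree contributes at most $Cn$ and the further edge at most $2a^2$. The terms with four indices therefore add up to $O_\prec(n^2a^4)$. As $\Lambda_j\ge a$, \eqref{goal} follows. $\Box$

\subsection{Proofs of the results on $T_n$ and $T_n^{CM}$}

By scale invariance we take $\theta=1$. Write $\delta=\delta_n$ and $b=a+h$. In this subsection, $G\simeq G'$ means $G-G'\prec_Pb^3+bn^{-1/2}$, in $L_2(w)$ norm for functions of $t$. For $1/5<\eta<1/2$ this bound is $O(n^{-c}ah)$.

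\pf{ of Theorem~\ref{cf}} We begin with $Z_n$. By \eqref{W},
\[
c_k=\omega\{\min(X_k,1-X_k)/h\}+O_\prec(b).
\]
Since $b^2=O(n^{-c}h)$, the interior terms of $Z_n$ are negligible and $\varsigma^2\sum_k(c_k-1)^2/(nh)\to\upsilon^2$.

To see that $\upsilon>0$, let $p(z)=\int_{-1}^{-z}K$. As $z\uparrow1$, uniformly in $|u|<1$,
\[
K_z(u)/K(u)=1+p(z)\{1-u/k_2+o(1)\}.
\]
For $1<u<2$ we have $\omega(u)-1=\int_{u-1}^1\{K_z(u-z)-K(u-z)\}dz$. Because $k_2<1$, this is negative for $u$ near 2. Lyapunov's theorem now gives $Z_n\law Z$.

Next put
\[
\ell_j=\delta r_j,\quad U_j=e^{\ell_j}\ve_j,\quad \mu_j=\hat m(X_j)-m_j,\quad z_j=\ell_j+V_j,\quad d_j=\tfrac12\log(\hat\sigma_j^2/\hat\theta).
\]
Then $\mu_j=(WU)_j+O(h^2)$. Since the weights add up to one,
\begin{equation}\label{exact}
\hat\sigma_j^2=\sum_kW_{jk}(U_k+m_k-m_j)^2-\mu_j^2,\qquad \hat\theta=\ov{U^2}-2\ov{U\mu}+\ov{\mu^2}.
\end{equation}
By \eqref{W}, $n^{-1}{\rm tr}\,W\simeq k_0a^2$ and $n^{-1}{\rm tr}(W^TW)\simeq k_1a^2$. Both matrices have Euclidean norm $O(h^{-1/2})$. Hence \eqref{burk} gives
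\begin{equation}\label{quad}
\begin{gathered}
\ov{U\mu}\simeq k_0a^2,\qquad \ov{\mu^2}\simeq k_1a^2,\qquad \ov{z\ell}\simeq\delta^2,\\
\ov{z^2}\simeq\delta^2+k_1\varsigma^2a^2,\qquad \ov{z\,(W\ve)}\simeq\tfrac12k_1E(\ve^3)a^2,
\end{gathered}
\end{equation}
and also $\hat\sigma_j^2=1+2z_j+O_\prec(b^2)$ and
\begin{equation}\label{first}
|\hat\theta-1|+|d_j-z_j|+|\hat\ve_{0j}-\ve_j-\ell_j\ve_j+(W\ve)_j|\prec b^2+n^{-1/2}.
\end{equation}

Let $Q(m)=n^{-1}\sum_{j,k}W_{jk}(m_k-m_j)^2$. From \eqref{exact},
\begin{equation}\label{diff}
\ov{\hat\sigma^2}-\hat\theta=\frac1n\sum_k(c_k-1)U_k^2+\frac2n\sum_{j,k}W_{jk}(m_k-m_j)U_k+Q(m)+2\ov{U\mu}-2\ov{\mu^2}.
\end{equation}
The first term has mean $\ov{W\sigma^2-\sigma^2}=O(\delta h^2)$, so it is $\simeq2\upsilon ahZ_n$. The second is $\prec hn^{-1/2}$. By \eqref{W}, and because a fraction $O(h)$ of the points lie near the boundary, $Q(m)\simeq2c_mh^2$. Also
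\[
(\ov{\hat\sigma^2}-\hat\theta)/\hat\theta=\ov{e^{2d}}-1\simeq2\bar d+2\ov{z^2}.
\]
It follows that
\begin{equation}\label{dbar}
\bar d\simeq\Delta_n-\delta^2+(k_0-k_1-k_1\varsigma^2)a^2 .
\end{equation}

Now let $\psi(y)=e^{\i ty}$, $\psi_1(y)=y\psi'(y)$ and $\psi_2(y)=y\psi_1'(y)$. Then $E\psi_k(\ve)=\varphi_k(t)$ and $E\psi_1'(\ve)=\i t\{\varphi(t)+\varphi_1(t)\}$. Since $\hat\ve_j=e^{-d_j}\hat\ve_{0j}$, Taylor's formula and \eqref{first} give
\[
\hat\varphi-\hat\varphi_0\simeq\frac1n\sum_j\Big\{-d_j\psi_1(\ve_j)+\big(\tfrac12z_j^2-z_j\ell_j\big)\psi_2(\ve_j)+z_j(W\ve)_j\psi_1'(\ve_j)\Big\}.
\]
The remainder carries a factor $1+|t|^3$, which is in $L_2(w)$ by A.5.

Setting $\ve_j=1$ changes the coefficients of $\psi_2(\ve_j)$ and $\psi_1'(\ve_j)$ by $O_\prec(a^2b)$. By Lemma~\ref{avg}(b) with $\Lambda_j=b$, these two factors can therefore be replaced by their expectations. By \eqref{exact}, $d_j-d_j^\circ=W_{jj}\xi_j+O_\prec(a^2b)$, so the same lemma gives
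\[
\ov{d\,\psi_1(\ve)}\simeq\bar d\,\varphi_1+k_0a^2E\{\xi\psi_1(\ve)\}.
\]
Substituting \eqref{quad} and \eqref{dbar} completes the proof. $\Box$

\pf{ of Theorem~\ref{cm}} Here $h^2/a$ and $a/h$ are $O(n^{-c})$. Apply Proposition~\ref{key} to $R_j^0=\hat\ve_{0j}$ and $R_j^1=\hat\ve_j$, with $\lambda_j=\ell_j-\frac12\log\hat\theta$, with $\mu_j/\hat\theta^{1/2}$ in place of $\mu_j$, and with $\Lambda_j=a+\delta$. By \eqref{first}, $\mu_j$, $d_j-\ell_j$ and $\lambda_j-\ell_j$ are all $\prec a$. Put
\[
G_n=(\Delta_n-\delta^2)F_1-\tfrac12\delta^2F_2,\qquad \mathcal R=\hat F-\hat F_0-G_n .
\]
Parts (i) and (iii) and \eqref{dbar} give
\[
\Big(\int\mathcal R^2dy\Big)^{1/2}\prec_Pa(a+\delta)+\{(a+\delta)/n\}^{1/2}+b^3+bn^{-1/2}.
\]
The first two terms are at most $C(a/h)^{1/4}(ah+\delta^2)$. Hence, for a small $c>0$ and $\kappa=n^{-c}(ah+\delta^2)\ge a^2$, we have $\int\mathcal R^2dy\le\kappa^2$ with probability tending to one.

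Partition the line into intervals $I$ of length $\kappa$. By (iv), each $I$ has mass $\prec\kappa$ under $\hat F$ and $\hat F_0$, and so $\mathcal R$ oscillates by $O_\prec(\kappa)$ on $I$. Thus $\sup_I\mathcal R^2\prec\kappa^{-1}\int_I\mathcal R^2dy+\kappa^2$. Summing over $I$ gives $\int\mathcal R^2d\hat F\prec_P\kappa^2$.

Integration by parts gives
\[
\langle F_1,F_2\rangle_f=\int y^2f^3\,dy+\frac13\int y^3(f^3)'\,dy=0 .
\]
Both norms are positive, since otherwise $yf(y)$ would be constant. As $\hat\ve_j-\ve_j\prec a$, we have $\sup|\hat F-F|\prec a$. The products $F_iF_j$ have bounded variation, so
\[
\Big(\int G_n^2d\hat F\Big)^{1/2}=\|G_n\|_f\{1+O_\prec(a)\}=\|G_n\|_f+O_\prec(ah^2).
\]
The triangle inequality in $L_2(\hat F)$ proves the theorem. $\Box$

\pf{ of Corollaries~\ref{null} and \ref{bias}} We use the expansion $\|u+v\|=\|u\|+\langle u,v\rangle/\|u\|+O(\|v\|^2/\|u\|)$. The ratios of $h^2$ and $1/(nh)$ to $\sqrt{h/n}$ are $(nh^3)^{1/2}$ and $(nh^3)^{-1/2}$, so Corollary~\ref{null} follows from Theorem~\ref{cf}. Under the assumptions of Corollary~\ref{bias}, the square root of either statistic is a positive constant times
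\[
c_mh^2+\upsilon\sqrt{h/n}\,Z_n-\varrho\delta^2+o_P(\sqrt{h/n}+\delta^2).
\]
On this scale the critical value must be $c_mh^2+\upsilon\sqrt{h/n}\{z_\alpha+o(1)\}$, which gives the stated power. $\Box$

\pf{ of Theorem~\ref{bootstrap}} Bounds that hold w.o.p.\ hold almost surely for large $n$. Fix a sample sequence for which they do. Since $\hat\ve_j-\ve_j\prec a$, the bootstrap errors have bounded moments of each order, $\varsigma^*\to\varsigma$, and $\|\varphi_1^*-\varphi_1\|_w\prec a$. So \eqref{burk} and Lemma~\ref{avg} apply to them.

The rescaled bootstrap means $m_j^*=(m_j+\mu_j)/\hat\theta^{1/2}$ satisfy $(Wm^*)_j-m_j^*\prec a$, and $m_k^*-m_j^*\prec h$ whenever $W_{jk}\ne0$. By \eqref{exact}, $\mu_j^*$, $d_j^*$ and $\hat\ve_{0j}^*-\ve_j^*$ are $\prec a$, and $\ov{\ve^*\mu^*}\prec a^2$. Taylor's formula, Lemma~\ref{avg}(b) and \eqref{diff}, with all terms $\prec a^2$ discarded, give
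\[
\hat\varphi^*-\hat\varphi_0^*=-\Big\{\frac1n\sum_k(c_k-1)\xi_k^*+\frac12Q(m^*)\Big\}\varphi_1^*+o_{P^*}(ah).
\]
Finally,
\[
\hat\theta Q(m^*)-Q(m)=\frac2n\sum_{j,k}W_{jk}(m_k-m_j)(\mu_k-\mu_j)+O_\prec(a^2).
\]
Up to $O(h^3)$, the sum on the right is a linear form in the $U_k$ with coefficients $O(h/n)$, so it is $\prec hn^{-1/2}+h^3$. With \eqref{first}, this gives $Q(m^*)=2c_mh^2+o(ah)$. Lyapunov's theorem proves the expansion. The last assertion follows by comparing it with Theorem~\ref{cf}. $\Box$

\subsection{Proofs of the results on $S_n$}

To cover Corollary~\ref{param}, we let the residuals be divided by a nonrandom function $\sigma_0$ with $\|\log\sigma_0\|_{(\beta)}\le C$. Put $\ell=\log(\sigma/\sigma_0)$. By scale invariance we may multiply $\sigma_0$ by a constant so that $\bar\ell=0$. Write $d_j=\tilde d_j$ and $a_*=a+h^\beta$. The conditions on $\eta$ imply that
\begin{equation}\label{small}
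a^{3/2}+a_*^2/h+ah=O(n^{-1/2-c}).
\end{equation}
We first derive bounds that hold for every $\ell$ with $\|\ell\|_{(\beta)}\le C$.

We have $e_j=e^{\ell_j}\ve_j-\mu_j$, where now $\mu_j=\{\hat m(X_j)-m_j\}/\sigma_0(X_j)\prec a_*$. By \eqref{burk},
\[
\sum_kW_{jk}e^{\ell_k}\ve_k\mu_k\prec aa_*,\qquad \sum_kW_{jk}(e^{2\ell_k}-e^{2\ell_j})\xi_k\prec ah .
\]
Therefore $\hat s_j^2=(We^{2\ell})_j+2e^{2\ell_j}V_j+O_\prec(a_*^2+ah)$, and
\begin{equation}\label{dexp}
d_j=\gamma_j+V_j-\bar V+O_\prec(a_*^2+ah),\qquad |\gamma_j-\ell_j|\le Ch^\beta\|\ell\|_{(\beta)},
\end{equation}
with nonrandom $\gamma_j$ and $\bar V=O_P(n^{-1/2})$. It follows that $\tilde e_j-\ve_j$, $\ov{|\tilde e|}-E|\ve|$ and $\hat\varsigma-\varsigma$ are $\prec a_*$. In particular $(\hat\varsigma-\varsigma)\bar v=o_P(n^{-1/2})$.

Apply Proposition~\ref{key} with $R_j^0=e_j$, $R_j^1=\tilde e_j$ and $\lambda_j=\ell_j$, and note that $\bar d=0$. We have $|R_j^1-R_j^0|=|\ve_j||d_j|+O_\prec(a_*\Lambda_j+\Lambda_j^2)$. Since $d_j-d_j^\circ\prec a^2$, Lemma~\ref{avg}(b) allows $|\ve_j|$ to be replaced by $E|\ve|$ in the average. By (iii),
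\begin{equation}\label{master}
S_n-\ov{|d|}-\frac{\int D_1^2+2\int D_1D_2}{n\,\ov{|\tilde e|}}\prec_P(\bar\Lambda\;\ov{\Lambda^2})^{1/2}+a_*\bar\Lambda .
\end{equation}

For a sum of independent centred variables with total variance $s^2$, the Wasserstein distance to $N(0,s^2)$ is at most $Cs^{-2}$ times the sum of the third absolute moments (Chen et al., 2011, Chapter 3). Also, $V_j$ and $V_l$ are independent if $|X_j-X_l|>2h$. Hence
\begin{equation}\label{mv}
E|\gamma_j+V_j|=E|\gamma_j+\varsigma v_jZ|+O(a^2),\qquad {\rm Var}\big(\ov{|\gamma+V|}\big)\le Cha^2=C/n .
\end{equation}

\pf{ of Theorem~\ref{lone}} Suppose that $\|\ell\|_{(\beta)}=O(ah^{1/4})$, as is the case under $H_{1,n}$. We can take $\Lambda_j=a$. By (i), $|D_1|+|D_1'|\prec naa_*$. So $n^{-1}\int D_1^2\prec a_*^2/h$ and, by (ii),
\[
n^{-1}\int D_1D_2\prec_P\sqrt n\,a^2a_*\le a_*^2/h .
\]
Now \eqref{small} and \eqref{master} give \eqref{equiv}.

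To remove $\bar V$ from \eqref{dexp}, use
\[
\big||x-t|-|x|+t\,{\rm sgn}(x)\big|\le2|t|\,1(|x|\le|t|).
\]
Since $\gamma_j=o(a)$, the variables $(\gamma_j+V_j)/(\varsigma v_j)$ converge in law to $Z$ uniformly in $j$. So the averages of ${\rm sgn}(\gamma_j+V_j)$ and of $1(|\gamma_j+V_j|\le ah^{1/4})$ have mean $o(1)$ and variance $O(h)$. As $\bar V=O_P(a\sqrt h)$, we obtain $\ov{|d|}=\ov{|\gamma+V|}+o_P(n^{-1/2})$.

For $\gamma=o(s)$, $E|\gamma+sZ|=s\sqrt{2/\pi}+\gamma^2\{1+o(1)\}/(s\sqrt{2\pi})$. Away from the boundary, $v_j^2=a^2k_1\{1+o(1)\}/g(X_j)$. By \eqref{mv},
\[
\sqrt n\Big(E\ov{|\gamma+V|}-\varsigma\sqrt{2/\pi}\,\bar v\Big)\to\frac{c^2}{\varsigma\sqrt{2\pi k_1}}\int_0^1r^2g^{3/2}.
\]

The variables $V_j/a$ have bounded fourth moments. The bivariate Lindeberg theorem, applied along arbitrary sequences of pairs, therefore gives, uniformly in $j$ and $l$,
\[
{\rm Cov}(|\gamma_j+V_j|,|\gamma_l+V_l|)=\varsigma^2v_jv_l\,\Upsilon\{(WW^T)_{jl}/(v_jv_l)\}+o(a^2).
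\]
Only $O(n^2h)$ of these covariances are nonzero. By \eqref{W}, $n{\rm Var}(\ov{|\gamma+V|})\to\varsigma^2\tau^2$.

Finally, group the centred terms of $\sqrt n\,\ov{|\gamma+V|}$ by consecutive intervals of $X$ of length $3h$. This gives $O(1/h)$ one-dependent variables with third absolute moments $O(h^{3/2})$. A sum of centred one-dependent variables is asymptotically normal if its variance has a positive limit and the sum of the third absolute moments tends to zero (Chen and Shao, 2004, Theorem 2.6). The theorem follows. $\Box$

\pf{ of Theorem~\ref{minimax}} (i) The statement on the level follows from the preceding proof, whose bounds are uniform. Now $h^\beta\asymp ah^{1/4}\asymp n^{-2\beta/(4\beta+1)}$, so $a_*\asymp a$, and $a\le n^{-3/8}$ for large $n$. Take $\Lambda_j=a+|\ell_j|$, and put
\[
\Psi(x)=\frac{x^2}{a+|x|},\qquad \Gamma=\ov{\Psi(\ell)},\qquad \rho^2=\ov{\ell^2}.
\]
The function $\Psi$ is convex and $\Psi(x+y)\le2\Psi(x)+2\Psi(y)$. By \eqref{sep} and the properties of the design, $\ov{|\ell|}\ge cAah^{1/4}$ for large $n$. Jensen's inequality gives $\Gamma\ge cA^2n^{-1/2}$. We take $A$ so large that $\Gamma\ge n^{-1/2}$, and thus $a\le\Gamma^{3/4}$.

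\medskip\noindent{\em Case 1: $\Gamma>n^{-1/10}$.} Then $\rho^2\ge\Gamma^2>n^{-1/5}$. Since $\bar\ell=0$,
\[
\ov{e^2}-\ov{\tilde e^2}=\ov{\exp(2\ell)}-1+O_\prec(a)\ge c\rho^2\qquad\mbox{w.o.p.}
\]
The left side equals $\int2y(\tilde F-\tilde F_0)dy$, and the integrand vanishes for $|y|>M^2$. By the Cauchy--Schwarz inequality, $S_n\ge M^{-C}n\rho^4\to\infty$, so the test rejects.

\medskip\noindent{\em Case 2: $\Gamma\le n^{-1/10}$.} Let $\ell_{\max}=\max_j|\ell_j|$. If $\ell_{\max}\ge a$, the Lipschitz property gives $|\ell_j|\ge\ell_{\max}/2$ for a fraction at least $c\ell_{\max}$ of the indices, and so $\Gamma\ge c\ell_{\max}^2$. Hence $a+\ell_{\max}\le C\Gamma^{1/2}$ in all cases. Using $|x|\le a+2\Psi(x)$ and $x^2=(a+|x|)\Psi(x)$, we get
\[
\bar\Lambda\le C\Gamma^{3/4},\qquad \ov{\Lambda^2}\le C\Gamma^{3/2}.
\]
So the right side of \eqref{master} is $O(\Gamma^{9/8})=O(n^{-1/80}\Gamma)$.

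Next we show that the terms with $D_1$ cannot appreciably reduce $S_n$. By Proposition~\ref{key}(i) and (ii),
\[
n^{-1}\int D_1D_2\prec_P\sqrt n\,(a+\rho)^3 .
\]
If $\rho\le n^{1/100}a$, this term is $o_P(n^{-1/2})$. If $\rho>n^{1/100}a$, then (i) and $d_j-\ell_j\prec a$ give
\[
D_1/n=-\tfrac12\rho^2F_2+O_\prec(a\rho+\Gamma^{1/2}\rho^2).
\]
In that case $n^{-1}\int D_1^2\ge cn\rho^4$ w.o.p., which exceeds $\sqrt n\rho^3$ by a power of $n$. Either way, \eqref{master} yields $S_n\ge\ov{|d|}-o_P(\Gamma)$.

For $s\asymp a$ we have $E|\gamma+sZ|-s\sqrt{2/\pi}\ge c\Psi(\gamma)$. By \eqref{dexp}, $\ov{\Psi(\gamma)}\ge\Gamma/2-Cn^{-1/2}$. Combining these bounds with \eqref{mv},
\[
S_n-\hat\varsigma\sqrt{2/\pi}\,\bar v\ge\{c-o_P(1)\}\Gamma-O_P(n^{-1/2}),
\]
where $c$ and the last term are uniform in $A$. Since $\sqrt n\,\Gamma\ge cA^2$, part (i) follows.

\medskip
(ii) Take $m=0$. Let $\psi\not\equiv0$ be smooth, supported in $(0,1)$ and odd about $1/2$. Compare $\sigma^2=1$ with $\sigma^2=1+u$, where
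\[
u(x)=c_0h^\beta\sum_{0\le i<\lfloor1/h\rfloor}\pm\psi(x/h-i)
\]
has independent uniform signs. For small $c_0$, these alternatives belong to $\mathcal A_n(cc_0)$. Let $u'$ be an independent copy of $u$. Given the design, the second moment under $\sigma^2=1$ of the likelihood ratio of the mixture is
\[
E\prod_j(1-u_ju_j')^{-1/2}\le E\exp\Big(\frac12\sum_ju_ju_j'+Cnh^{4\beta}\Big)\le\exp\{Cc_0^4n^2h^{4\beta+1}+o(1)\}.
\]
As $n^2h^{4\beta+1}\asymp1$, the total variation distance is at most $Cc_0^2+o(1)$. Let $c_0\to0$. $\Box$

\pf{ of Corollary~\ref{param}} Condition on $\hat\vartheta$ and take $\sigma_0=\sigma(\cdot;\hat\vartheta)$. Under $H_0'$, after centring, $\|\ell\|_{(\beta)}=o_P(ah^{1/4})$, and the proof of Theorem~\ref{lone} applies with zero shift. Under the alternative, $\log(\sigma/\sigma_0)$ satisfies \eqref{sep} for every value of $\hat\vartheta$, and the proof of Theorem~\ref{minimax}(i) applies. $\Box$

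\section*{References}

\bib Akritas MG, Van Keilegom I (2001) Non-parametric estimation of the residual distribution. \emph{Scand. J. Stat.} 28, 549--567.

\bib Chen LHY, Goldstein L, Shao Q-M (2011) \emph{Normal Approximation by Stein's Method.} Springer, Berlin.

\bib Chen LHY, Shao Q-M (2004) Normal approximation under local dependence. \emph{Ann. Probab.} 32, 1985--2028.

\bib Chown J, M\"uller UU (2018) Detecting heteroscedasticity in non-parametric regression using weighted empirical processes. \emph{J. Roy. Statist. Soc. Ser. B} 80, 951--974.

\bib Dette H (2002) A consistent test for heteroscedasticity in nonparametric regression based on the kernel method. \emph{J. Statist. Plann. Inference} 103, 311--329.

\bib Dette H, Munk A (1998) Testing heteroscedasticity in nonparametric regression. \emph{J. Roy. Statist. Soc. Ser. B} 60, 693--708.

\bib Dette H, Neumeyer N, Van Keilegom I (2007) A new test for the parametric form of the variance function in non-parametric regression. \emph{J. Roy. Statist. Soc. Ser. B} 69, 903--917.

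\bib Erd\H{o}s L, Knowles A, Yau H-T, Yin J (2013) The local semicircle law for a general class of random matrices. \emph{Electron. J. Probab.} 18, no. 59.

\bib Fan J, Gijbels I (1996) \emph{Local Polynomial Modelling and Its Applications.} Chapman \& Hall, London.

\bib Fan J, Yao Q (1998) Efficient estimation of conditional variance functions in stochastic regression. \emph{Biometrika} 85, 645--660.

\bib Feng Y, Song X (2026) Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.

\bib Gin\'e E, Mason DM, Zaitsev AYu (2003) The $L_1$-norm density estimator process. \emph{Ann. Probab.} 31, 719--768.

\bib Ingster YuI, Suslina IA (2003) \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York.

\bib Kiefer J (1967) On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38, 1323--1342.

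\bib Kotekal S, Kundu S (2025) Optimal heteroskedasticity testing in nonparametric regression. \emph{Ann. Statist.} 53 (arXiv:2310.12424).

\bib Liero H (2003) Testing homoscedasticity in nonparametric regression. \emph{J. Nonparametr. Stat.} 15, 31--51.

\bib Mammen E (1996) Empirical process of residuals for high-dimensional linear models. \emph{Ann. Statist.} 24, 307--335.

\bib Pardo-Fern\'andez JC, Jim\'enez-Gamero MD (2018) A model specification test for the variance function in nonparametric regression. arXiv:1807.08702.

\bib Sz\'ekely GJ, Rizzo ML (2013) Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference} 143, 1249--1272.

\end{document}
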